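# STRONGLY UNIMODULAR PACKING, COVERING AND PARTITIONING: REDUCTION TO ONE RESTRICTED UNIMODULAR PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Crama, Hammer and Ibaraki showed that a mixed packing, covering and partitioning problem with an $m\times n$ strongly unimodular matrix, given with a decomposition into restricted unimodular pieces, can be solved in time $O(h(m,n))$, where $h$ is a subadditive time bound for the restricted unimodular case. We give a simpler proof. After merging some equal rows and columns, we join the pieces by paths of length three. This produces, in time $O(m+n)$, one equivalent restricted unimodular problem with at most $3m$ rows and $3n$ columns. The time bound follows under two conventions that the original proof also uses, $m+n=O(h(m,n))$ and $h(3m,3n)=O(h(m,n))$. Subadditivity is not needed. An appendix proves the theorem of Conforti and Rao that supplies the decomposition.

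## 1 INTRODUCTION

Let $A$ be an $m\times n$ 0-1 matrix with rows $a_1,\dots,a_m$, and let $w\in\mathbb R^n$. Problem $P$ is

$$
\begin{aligned}
\max\quad & wx\\
\text{s.t.}\quad & a_ix \bowtie_i 1\qquad (i=1,\dots,m)\\
& x\in\{0,1\}^n .
\end{aligned}
$$

Each relation $\bowtie_i$ is $\le$, $\ge$ or $=$, and the *type* of row $i$ is accordingly *packing*, *covering* or *partitioning*.

The matrix $A$ is *strongly unimodular* (SU) if every nonsingular square submatrix can be made triangular by permuting rows and columns [2]. Such matrices are totally unimodular, so linear programming solves $P$ in polynomial time. Crama, Hammer and Ibaraki [3] proved more: once $A$ has been decomposed into *restricted unimodular* (RU) pieces, $P$ is no harder than the RU case, for which Yannakakis [9] gave a combinatorial algorithm.

Their proof is by dynamic programming. It takes the pieces one at a time, solves two subproblems on each, stores their values in a neighboring piece, and adds up the running times. We observe that the pieces need not be solved separately. The way in which two pieces interact can be expressed by two constraints that create no cycle. The whole problem thereby becomes RU, and one call of the RU algorithm solves it.

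Replacing a complete bipartite block by an auxiliary vertex or variable is a familiar device in graph compression [6] and in satisfiability [7]. The rule by which we assign types, and the use of a partitioning row to make two variables complementary, are taken from [3]. Our contribution is to use these devices to reduce the whole problem to a single RU problem, a reduction we have not found in the literature.

Section 2 recalls the decomposition and states the theorem of [3]. Section 3 gives the reduction, and Section 4 derives the theorem from it. No result of [3] is assumed. The Appendix shows how to find the decomposition when it is not part of the input.

## 2 SURVEY OF PREVIOUS RESULTS

The *graph* of $A$ is the bipartite graph $G$ with a *row-vertex* for each row, a *column-vertex* for each column, and an edge for each entry 1. A bipartite graph with typed row-vertices and weighted column-vertices specifies a problem of the form $P$. We write $N(u)$ for the set of neighbors of $u$. A graph is SU if its matrix is SU. A graph, or its matrix, is RU if the length of every cycle is divisible by 4.

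Let $v$ be a row-vertex of one graph and $y$ a column-vertex of another, disjoint from it. To *compose* the graphs along $(v,y)$ is to delete $v$ and $y$ and join every vertex of $N(v)$ to every vertex of $N(y)$. A *tree-decomposition* of $G$ (see [3], [5]) consists of:

- a tree $T$ whose vertices are disjoint RU graphs, called *pieces*;
- for each edge of $T$, a *pair* $(v,y)$ of *markers*, a row-vertex $v$ in one of its two pieces and a column-vertex $y$ in the other.

All markers are distinct, each has at least two neighbors in its piece, and composing along all pairs yields $G$. The order of composition is immaterial. Indeed, a column and a row of $G$ end up adjacent exactly when the row can be reached from the column by steps that go from a column-vertex to an adjacent row-vertex, or from a row marker to its partner.

The following result is due to Conforti and Rao [1], with the running time given in [3]. It is proved in the Appendix. Other decompositions of SU matrices appear in [4] and [8].

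**Proposition 1** [1] *An SU graph with $m$ row-vertices and $n$ column-vertices has a tree-decomposition, and one can be found in time $O((m+n)mn)$.*

Suppose that $P$ can be solved in time $h(m,n)$ for $m\times n$ RU matrices. Yannakakis [9] obtains such a bound from algorithms for bipartite $b$-matching and weighted independent sets. The main theorem of [3] (Proposition 5 there) states that, given a tree-decomposition, $P$ can then be solved in time $O(h(m,n))$ for $m\times n$ SU matrices. It assumes that $h$ is *subadditive*, in the sense that $h(m,n)+h(k,l)\le h(m+k,n+l)$. Its proof also uses the conventions

$$m+n=O(h(m,n)),\qquad h(O(m),O(n))=O(h(m,n)). \tag{1}$$

The first is stated there explicitly. The second is used in the last display of that proof, where total sizes $O(m)$ and $O(n)$ are converted into the bound $O(h(m,n))$. We keep (1) and drop subadditivity. Graphs are given by adjacency lists, and additions and comparisons of weights take unit time.

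## 3 THE REDUCTION STEP

Fix a tree-decomposition of $G$. The *joint type* of a set of rows is their common type if they all have the same type, and partitioning otherwise. Give the column markers weight 0, and give the row markers types by the following rule.

> **Typing rule.** For each pair $(v,y)$, the type of $v$ is the joint type of $N(y)$.

Any row markers in $N(y)$ belong to edges of $T$ farther from the piece of $v$. The recursion therefore terminates, and it determines all types with one scan of each $N(y)$. The rule remains valid after composing along a pair $(v,y)$: wherever $v$ was a neighbor of a column marker, it is replaced by $N(y)$, which has the same joint type.

To *link* a pair $(v,y)$ is to keep both markers and join them by a path

$$v \;\text{—}\; z \;\text{—}\; r \;\text{—}\; y,$$

where $z$ is a new column-vertex of weight 0 and $r$ is a new partitioning row-vertex. Let $G^*$ be the union of the pieces with every pair linked, and let $P^*$ be its problem. Since the extra columns have weight 0, $P$ and $P^*$ have the same objective function.

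**Proposition 2** *The graph $G^*$ is RU. A vector is feasible for $P$ if and only if it extends to a feasible solution of $P^*$.*

*Proof.*

1. As $T$ is a tree, every edge of a link is a bridge of $G^*$. So every cycle of $G^*$ lies in a piece, and $G^*$ is RU.

2. We prove the second assertion for arbitrary bipartite pieces, by induction on the number of pairs. With no pairs, $P^*=P$. Otherwise choose a pair $(v,y)$, and let $P'$ be the problem obtained by composing along this pair and linking all the others. By induction, the feasible solutions of $P$ are the restrictions of those of $P'$. It remains to compare $P'$ with $P^*$.

   Put $C=N(v)$ and $R=N(y)$, with neighborhoods taken in the pieces. Let $s$ be the sum of the variables in $C$. For $i\in R$, let $t_i$ be the sum of the remaining variables in row $i$ of $P'$. The two problems differ only in that the constraints
   $$s+t_i\bowtie_i 1\quad(i\in R) \tag{2}$$
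   of $P'$ are replaced in $P^*$ by $y+t_i\bowtie_i1$ $(i\in R)$, $s+z\bowtie_v1$ and $y+z=1$. After substituting $z=1-y$, these read
   $$y+t_i\bowtie_i 1\quad(i\in R),\qquad s\bowtie_v y. \tag{3}$$

   Suppose (3) holds. If row $i\in R$ imposes an upper bound, then so does $v$ by the typing rule, and $s+t_i\le y+t_i\le1$. The same argument applies to lower bounds. Hence (2) holds.

   Suppose (2) holds, and set $y=\min(s,1)$. If $s\le1$, then $y=s$ and (3) holds. If $s\ge2$, then every row of $R$ must be covering. So $v$ is covering, and $y=1$ satisfies (3). □

## 4 THE OPTIMIZATION ALGORITHM

Proposition 2 already reduces $P$ to one RU problem. To bound the numbers of rows and of columns separately, we first merge some equal rows and columns. Zero rows and columns are trivial to handle, so we assume that no piece has an isolated vertex.

When there are at least two pieces, call a piece a *star* if it has only one row-vertex or only one column-vertex. That vertex is its only marker, because all its other vertices have degree one. Those other vertices are thus equal rows, or equal columns, of $A$. Let $(v,y)$ be the pair containing the marker of the star.

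**(a)** *The star contains $y$.* The equal rows $N(y)$ amount to one row of their joint type. Delete the star and treat $v$ as an ordinary row.

**(b)** *The star contains $v$.* Composing along all other pairs shows, by the typing rule, that $v$ is covering exactly when the equal columns $N(v)$ meet only covering rows of $A$. In that case feasibility depends only on whether some column of $N(v)$ is chosen, and we let $S$ be a heaviest nonempty subset of $N(v)$. Otherwise at most one of these columns can be chosen, and we let $S$ consist of a heaviest one. Delete the star and treat $y$ as an ordinary column that stands for $S$ and has its total weight.

Either operation leaves a tree-decomposition of an equivalent problem whose matrix is a submatrix of $A$. The typing rule still holds, and no new star arises.

**LINKING ALGORITHM**

**Step 1.** Compute the types of the row markers.

**Step 2.** While there are at least two pieces and one of them is a star, remove it by (a) or (b).

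**Step 3.** Link all remaining pairs, and solve the resulting RU problem $P^*$.

**Step 4.** If $P^*$ is infeasible, so is $P$. Otherwise discard the variables of the remaining markers and of the links, replace each chosen merged column by its set $S$, and return the result.

**Example.** Consider the constraints

$$x_1+x_2+x_3\ge1,\qquad x_1+x_2+x_4\le1,\qquad x_1+x_2+x_4+x_5\ge1 .$$

Their graph has a 6-cycle through $x_1,x_4,x_2$, so it is not RU. It decomposes into two pieces. One consists of the first row, $x_1,x_2,x_3$, and a marker $v$ adjacent to $x_1,x_2$. The other consists of the last two rows, $x_4,x_5$, and a marker $y$ adjacent to both rows. Neither is a star, and $v$ is partitioning. The constraints of $P^*$ are

$$x_1+x_2+x_3\ge1,\quad x_1+x_2+z=1,\quad z+y=1,\quad y+x_4\le1,\quad y+x_4+x_5\ge1 .$$

Their graph has just two cycles, both of length 4. □

**Proposition 3** *Given a tree-decomposition of an $m\times n$ SU matrix, the linking algorithm solves $P$ in time $O(m+n)$ plus the time to solve one RU problem with at most $3m$ rows and $3n$ columns. Consequently, if $m\times n$ RU problems can be solved in time $h(m,n)$, where $h$ satisfies (1), then $P$ can be solved in time $O(h(m,n))$.*

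*Proof.*

1. Correctness follows from (a), (b) and Proposition 2.

2. Suppose Step 2 leaves $k$ pieces and a matrix with $m'\le m$ rows. If $k=1$, then $P^*$ has $m'$ rows. Otherwise the pieces have $m'+k-1$ row-vertices in all, and at least two each, so $k\le m'-1$. Linking adds $k-1$ rows, for a total of $m'+2(k-1)\le3m$. The same count applies to columns. Padding with zero packing rows and zero columns if necessary, we can solve $P^*$ in time $h(3m,3n)$.

3. All other work is linear in the size of the given decomposition, and we check that this size is $O(m+n)$. If there are $\ell\ge2$ pieces, they have $m+n+2(\ell-1)$ vertices in all, and at least three each. Hence $\ell\le m+n-2$, and there are $O(m+n)$ vertices.

   There are at most twice as many edges, because every nonempty RU graph has a vertex of degree at most two. Otherwise the first vertex of a longest path $u_0u_1\cdots$ would have neighbors $u_a,u_b$ with $1<a<b$. This would give cycles of lengths $a+1$, $b+1$ and $b-a+2$, which cannot all be divisible by 4. □

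If no decomposition is given, Proposition 1 supplies one in additional time $O((m+n)mn)$, as in [3].

## APPENDIX: PROOF OF PROPOSITION 1

Proposition 3 does not depend on this appendix, which is included so that the entire reduction from SU to RU can be checked here. The result and the approach are those of Conforti and Rao [1]; the shortest-path argument of part 3 also appears in [8, Theorem 4.2]. Call a cycle *bad* if its length is 2 modulo 4.

1. *In an SU graph, every bad cycle has at least two chords.* Suppose a cycle of length $2q$, with $q$ odd, has at most one chord. Consider the square submatrix on its vertices. The two perfect matchings of the cycle differ by a cyclic permutation of odd length $q$, so they contribute equal terms $\pm1$ to the determinant. At most one perfect matching uses a chord, since deleting the ends of the chord leaves paths. The submatrix is therefore nonsingular. But each of its rows has at least two 1's, so it cannot be made triangular.

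2. *An SU graph without 4-cycles is RU.* Otherwise take a shortest bad cycle $Z$ and two of its chords. By minimality, each chord cuts $Z$ into two arcs of length 3 modulo 4. If the chords do not cross, shortcutting $Z$ along both gives a shorter bad cycle. So they cross, and cut $Z$ into consecutive arcs of lengths $p,q,p',q'$. Any two consecutive lengths sum to 3 modulo 4. Thus $q\equiv q'\pmod 4$, and we may assume that $q$ is even. The chords and these two arcs form a bad cycle of length $q+q'+2$. Minimality forces $p=p'=1$, and then the chords and the other two arcs form a 4-cycle.

3. *Let rows $R$ and columns $C$, with $|R|,|C|\ge2$, span a maximal complete bipartite subgraph $K$ of an SU graph $H$. Then no path joins $R$ to $C$ in $H-E(K)$.* Otherwise take a shortest such path $i,u_1,\dots,u_t,c$, with $i\in R$ and $c\in C$. Its interior avoids $R\cup C$, and its only chord in $H$ is $ic$. Among its interior vertices, only $u_1$ has a neighbor in $R$, and only $u_t$ has a neighbor in $C$. By maximality of $K$, some $i'\in R$ is not adjacent to $u_1$, and some $c'\in C$ is not adjacent to $u_t$. Closing the path by the edge $ci$ gives a chordless cycle. Closing it by the path $c,i',c',i$ gives a cycle with exactly one chord. The two lengths differ by 2, which contradicts part 1.

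   Let $V_1$ be the union of the components of $H-E(K)$ that meet $C$, and let $V_2$ be the remaining vertices. Form $H_1$ from $H[V_1]$ by adding a row marker $v$ adjacent to $C$. Form $H_2$ from $H[V_2]$ by adding a column marker $y$ adjacent to $R$. Then $H$ is the composition of $H_1$ and $H_2$. Identifying $v$ with a vertex of $R$, and $y$ with a vertex of $C$, shows that both are proper induced subgraphs of $H$. Hence both are SU.

4. *The decomposition.* Start with the single piece $G$. While some piece contains a 4-cycle, split it as in part 3. In the tree, the two new pieces are adjacent, and each old edge follows its marker. The process terminates, and the final pieces are RU by part 2.

   It remains to check the degrees of the markers. We show that the following property is maintained: *each marker has at least two neighbors, and no other vertex of its piece is adjacent to all of them.* For new markers this follows from the choice of $K$. Let $u$ be an old marker, lying by symmetry in $V_1$.

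   If $u\notin C$, its neighborhood is unchanged, and the property passes to the induced subgraph $H_1$. If $u\in C$, then $v$ replaces $R$ in its neighborhood. Another vertex of $C$ is adjacent to all of $R$, so $u$ has a neighbor outside $R$ and retains at least two neighbors. Any vertex adjacent to all the new neighbors of $u$ is adjacent to $v$. It therefore lies in $C$ and was adjacent to all the old neighbors, so it is $u$ itself.

5. *The running time.* By the count in the proof of Proposition 3, there are $O(m+n)$ splits. Every piece has at most $m$ rows and $n$ columns; suppose $m\le n$, the other case being symmetric. List the pairs of neighbors of each column until a pair of rows repeats. This takes time $O(mn+m^2)=O(mn)$, and there is no repetition exactly when there is no 4-cycle. If a pair repeats, let $C$ be the set of its common neighbors, and let $R$ be the set of common neighbors of $C$. These sets span a maximal complete bipartite subgraph. Computing them and splitting the piece take time $O(mn)$, for a total of $O((m+n)mn)$. □
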